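\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\rreal}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\begin{document}

\title{The Speed Limit of Gain Scheduling for Single-Input Systems with a
Slowly Time-Varying Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast a single-input nonlinear system with a time-varying
structure can be regulated near an equilibrium when its scheduling variable is
slow and measured, but not known in advance. The pieces of the system need not
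be in strict feedback form. We assume smoothness and controllability of the
frozen linearizations, and we optimize the guaranteed exponential decay rate
of state and input over all deterministic causal controllers. If the speed of
the scheduling variable is bounded by a small $\eps$, the answer depends on one
integer $d$. The rate is unlimited if $d\le1$, which means that scheduled
coordinates put the linearization in strict feedback form. Otherwise it has the
exact order $\eps^{-1/(d-1)}$. If the first $k$ derivatives are bounded by
$\eps,\dots,\eps^k$, then for generic plants of order $n$ the best rate has the
exact order $\eps^{-k/(n-1-k)}$ when $k\le n-2$, and is unlimited when
$k\ge n-1$. We also find the exact order for every plant in the class and every
$k$ when the $\mathcal L_\infty$ transient is bounded by a fixed, sufficiently
large power of $1/\eps$, and we show that this last restriction cannot be
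dropped.
\end{abstract}

\section{Introduction}

Gain scheduling rests on the rule that one should schedule on a slow variable.
The rule is supported by many sufficient conditions for stability, from the
theory of slowly varying systems \cite{Desoer,KKT,SA} to designs that use
explicit rate bounds \cite{Wu} (see \cite{RS} for a survey). These conditions
concern a particular controller or class of Lyapunov functions. When they fail,
they do not say whether a better controller exists. The theory of linear
time-varying systems offers arbitrary decay rates, but it uses either the future
of the coefficients \cite{IMK} or several of their derivatives
\cite{SM,Wolovich}.

Ord\'o\~nez and Passino \cite{OP} studied nonlinear plants obtained by
interpolating finitely many pieces with functions of a scheduling variable.
Their adaptive backstepping design relies on two structural hypotheses. The
pieces share a strict feedback form \cite{KKK}, and $n-1$ derivatives of the
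scheduling variable are bounded and measured. In return, the convergence rate
is treated as a design parameter. This leads to a question that concerns gain
scheduling as a whole: what rate can be guaranteed, by any controller, when
these hypotheses are removed?

Some related work also goes beyond sufficient conditions. Scheduled and robust
state feedback are compared, without rate bounds, in \cite{Blanchini}.
Set-valued algorithms for discrete time plants are given in \cite{SX}, and
arbitrarily fast stabilization of discrete time switched systems is
characterized in \cite{PAG}. The certificates of \cite{MDH} rule out
poly-quadratic Lyapunov functions. To our knowledge, the dependence of the best
causal decay rate on the speed and smoothness of a measured schedule has not
been determined.

In this paper we determine its order, for local regulation of smooth
single-input plants with controllable frozen linearizations and a slow
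schedule. Under a bound on the speed alone, the rate can be chosen freely
exactly when the linearization has a strict feedback form in scheduled
coordinates. In every other case there is a finite limit, and a linear gain
computed from the frozen plant comes within a constant factor of it. No
nonlinear, dynamic or adaptive deterministic controller can improve the order.
For generic plants each further bounded derivative raises the limit by an
explicit power, and the limit disappears at exactly $n-1$ derivatives, the
number assumed in \cite{OP}. Nongeneric plants with several bounded derivatives
are treated under a bound on the transient. The controllers we use combine a
truncated form of the classical transformation of \cite{SM,Wolovich} with
standard high gain scaling. The main contribution is the matching bound on all
other controllers.

\section{Causal Scheduled Control}

Consider the plant
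\begin{equation}\label{plant}
  \dot x=\sum_{j=1}^R\rho_j(v)\bigl(f_j(x)+g_j(x)u\bigr),
  \qquad x\in\rreal^n,\quad u\in\rreal,\quad n\ge2 .
\end{equation}
The scheduling variable $v$ lies in a compact convex set $\cV\subset\rreal^q$
with nonempty interior. The $\rho_j$ are $C^\infty$ near $\cV$, the $f_j$ and
$g_j$ are $C^2$, and $\sum_j\rho_j(v)f_j(0)=0$. We assume that the frozen pair
\[
  A(v)=\sum_j\rho_j(v)\frac{\partial f_j}{\partial x}(0),\qquad
  b(v)=\sum_j\rho_j(v)g_j(0)
\]
is controllable for every $v\in\cV$. Every smooth family of controllable
single-input pairs arises in this way.

Let $k\ge1$ and $\eps>0$. A schedule $v:[0,\infty)\to\cV$ is \emph{admissible}
if it is $C^{k-1}$, $v^{(k-1)}$ is Lipschitz, and
\begin{equation}\label{sched}
  |v^{(i)}(t)|\le\eps^i\quad\text{almost everywhere},\qquad i=1,\dots,k .
\end{equation}
Thus $1/\eps$ is the time scale of the schedule and $k$ is its smoothness.

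A \emph{causal controller} assigns a locally integrable input to each initial
state and admissible schedule. The only requirement is that, for a given
initial state, two schedules that agree on $[0,t]$ receive inputs that agree
almost everywhere on $[0,t]$. The controller may therefore use the plant model,
the state, the entire past, and any derivative of $v$ that exists. It
\emph{achieves} $(\lambda,M)$, where $\lambda>0$, if there is a $\delta>0$ such
that for $|x(0)|\le\delta$ and every admissible schedule the solution exists
for all $t\ge0$ and
\begin{equation}\label{decay}
  |x(t)|+|u(t)|\le Me^{-\lambda t}|x(0)|\quad\text{almost everywhere}.
\end{equation}
Let $\Lambda_k(\eps)$ be the supremum of the rates $\lambda$ that some causal
controller achieves with some $M$. Both $M$ and $\delta$ may depend on $\eps$
and $\lambda$ in any way.

The \emph{defect} of the plant is the least integer $d\ge0$ such that
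\begin{equation}\label{defect}
  \frac{\partial}{\partial v_i}\bigl(A^{j-1}b\bigr)\in
  \operatorname{span}\{b,Ab,\dots,A^{j+d-1}b\}
  \qquad(1\le i\le q,\ 1\le j\le n,\ v\in\cV).
\end{equation}
Clearly $d\le n-1$. We have $d=0$ exactly when the spaces
$\operatorname{span}\{b,\dots,A^{j-1}b\}$ do not depend on $v$, that is, when
one fixed basis puts all the frozen pairs in strict feedback form. The
strict feedback structure of \cite{OP} gives $d=0$. At the other extreme,
$d=n-1$ exactly when some partial derivative of $b$ lies outside
$\operatorname{span}\{b,\dots,A^{n-2}b\}$ at some point. This property is open
and dense among smooth controllable families, and it is what we mean by
\emph{generic}.

A small example shows why a limit appears. Let $\cV=[0,1]$, $k=1$, and
\[
  \dot x_1=u,\qquad \dot x_2=x_1,\qquad \dot x_3=x_2-vu .
\]
Put $\chi_\pm=x_3+vx_1\mp\eps x_2$. While $\dot v=\pm\eps$, the corresponding
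signal satisfies $\dot\chi_\pm=x_2=(\chi_--\chi_+)/(2\eps)$, whatever the input
is. By choosing the sign of $\dot v$, the schedule can therefore prevent the
larger of $|\chi_+|$ and $|\chi_-|$ from decaying at a rate above $1/\eps$. For
a general plant we must construct a finite family of such signals that is
exactly closed under differentiation, since an unrestricted controller could
exploit any remainder. We must also keep $v$ in $\cV$ forever.

\subsection{Speed Limit Theorem}

We now state the main result and prove it. We write $F(\eps)\asymp G(\eps)$ if
$F/G$ lies between two positive constants for all sufficiently small $\eps$.

\begin{theorem}\label{main}
Consider the plant \eqref{plant} under the above assumptions, with defect $d$.
The following hold for all sufficiently small $\eps$.
\begin{enumerate}
\item[(a)] If $d\le1$, then $\Lambda_1(\eps)=\infty$. If $d\ge2$, then
\[
  \Lambda_1(\eps)\asymp\eps^{-1/(d-1)} .
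\]
\item[(b)] If $k\ge n-1$, then $\Lambda_k(\eps)=\infty$. If $1\le k\le n-2$,
then $\Lambda_k(\eps)\ge c\,\eps^{-k/(n-1-k)}$ for some $c>0$. If in addition
$d=n-1$, then
\[
  \Lambda_k(\eps)\asymp\eps^{-k/(n-1-k)} .
\]
\end{enumerate}
The lower bounds are attained by linear state feedback whose gain depends only
on the current values of $v,\dots,v^{(k-1)}$.
\end{theorem}

\noindent\emph{Proof.} There are five steps. The first three apply to every
plant in the class and every $k$, and are used again in
Section~\ref{transient}. We write $e_1,\dots,e_n$ for the standard basis and
$J$ for the shift, so that $Je_j=e_{j+1}$ for $j<n$ and $Je_n=0$. The letters
$c$ and $C$ denote positive constants independent of $\eps$.

\step{Step 1: A normal form.}
Put $\xi_i=\eps^{-i}v^{(i)}$ for $0\le i<k$, and $w=\eps^{-k}v^{(k)}$. Let
$\mathbb B$ be the closed unit ball of $\rreal^q$. Admissibility says that the
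\emph{jet} $\xi=(\xi_0,\dots,\xi_{k-1})$ stays in
$\cX=\cV\times\mathbb B^{k-1}$ and that $w\in\mathbb B$. On functions of $\xi$,
\[
  \frac{d}{dt}=\eps(D+\partial_w),\qquad
  D=\sum_{i=0}^{k-2}\xi_{i+1}\cdot\frac{\partial}{\partial\xi_i},\qquad
  \partial_w=w\cdot\frac{\partial}{\partial\xi_{k-1}},
\]
where $D=0$ if $k=1$. Define
\[
  b_1=b,\qquad b_{j+1}=Ab_j-\eps Db_j,\qquad E=[b_1,\dots,b_n].
\]
The matrix $E$ is polynomial in $\eps\xi_1,\dots,\eps^{k-1}\xi_{k-1}$, with
coefficients smooth in $v$. At $\eps=0$ it is the frozen controllability
matrix, so $E$ and $E^{-1}$ are uniformly bounded on $\cX$ for small $\eps$.
Since $AE-\eps DE=[b_2,\dots,b_{n+1}]$, the substitution $x=Ez$ turns the
linear part of \eqref{plant} into
\begin{equation}\label{normal}
  \dot z=(J+\zeta e_n^\top+\Gamma)z+e_1u,\qquad
  \zeta=E^{-1}b_{n+1},\qquad \Gamma=-\eps E^{-1}\partial_wE .
\end{equation}
Each $\Gamma_{ij}\det E$ is a polynomial in $\eps$. Let $\nu_{ij}\ge1$ be the
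lowest power whose coefficient is not identically zero on
$\cX\times\mathbb B$, with $\nu_{ij}=\infty$ if there is none. Define
\begin{equation}\label{gamma}
  \gamma_k=\min_{i\ge j+2}\ \frac{\nu_{ij}}{i-j-1},
\end{equation}
an empty minimum being $\infty$.

If $k=1$, then $E$ does not depend on $\eps$. By \eqref{defect},
$\Gamma_{ij}\equiv0$ for $i-j>d$, and when $d\ge1$ some entry with $i-j=d$ has
$\nu_{ij}=1$. Hence $\gamma_1=\infty$ if $d\le1$, and $\gamma_1=1/(d-1)$
otherwise.

For general $k$, the form of $E$ gives $\nu_{ij}\ge k$. The column $b_j$
involves no $\xi_i$ with $i\ge j$, so the first $k-1$ columns of $\Gamma$
vanish. Thus $\gamma_k=\infty$ if $k\ge n-1$, and $\gamma_k\ge k/(n-1-k)$ if
$k\le n-2$. In the latter case, induction gives
$\partial b_j/\partial\xi_{j-1}=(-\eps)^{j-1}b'(v)$ for $j\le k$, where $b'$ is
the Jacobian of $b$. Therefore
\begin{equation}\label{corner}
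  \Gamma_{nk}=(-\eps)^k\,e_n^\top E^{-1}b'(v)\,w .
\end{equation}
If $d=n-1$, it follows that $\nu_{nk}=k$ and $\gamma_k=k/(n-1-k)$.

\step{Step 2: The controller.}
For $\ell\ge1$ let $y=\operatorname{diag}(1,\ell,\dots,\ell^{n-1})E^{-1}x$. The
nonlinear plant becomes
\begin{equation}\label{scaled}
  \dot y=\ell(J+\Delta)y+e_1u+\varphi,\qquad
  \Delta_{ij}=\ell^{\,i-j-1}(\Gamma+\zeta e_n^\top)_{ij},
\end{equation}
where $|\varphi|\le C\ell^{n-1}|x|(|x|+|u|)$ for $|x|\le1$. Consider separately
the entries with $i\le j$, $i=j+1$ and $i\ge j+2$. This gives
\[
  |\Delta|\le C\bigl(\ell^{-1}+\eps+\ell\eps^{\gamma_k}\bigr)
  \qquad\text{if }\ell\eps^{\gamma_k}\le1,
\]
with the convention $\eps^\infty=0$. Since $(J,e_1)$ is controllable, there are
a row $K$ and an inner product, with norm $\|\cdot\|$, such that
$\langle y,(J+e_1K)y\rangle\le-2\|y\|^2$. Apply
\begin{equation}\label{law}
  u=\ell Ky .
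\end{equation}
If $\gamma_k<\infty$, take $\ell=c\,\eps^{-\gamma_k}$ with $c$ small. If
$\gamma_k=\infty$, take any sufficiently large $\ell$. In both cases
$\|\Delta\|\le1/2$ for small $\eps$. The term $\varphi$ is of second order in
$y$, so $\frac{d}{dt}\|y\|\le-\ell\|y\|$ near the origin. Hence \eqref{law}
achieves $(\ell,C\ell^n)$. With Step 1, this proves all the lower bounds,
including the infinite ones.

\step{Step 3: A schedule that resists a given controller.}
From now on $\gamma_k<\infty$ and $\ell=\eps^{-\gamma_k}$. Choose a positive
integer $a$ such that $a\gamma_k$ is an integer, and put $\eta=\eps^{1/a}$. By
\eqref{gamma}, each $\Delta_{ij}\det E$ is a polynomial in $\eta$. Let
$\Delta^0(\xi,w)$ be the value of $\Delta$ at $\eta=0$. It is linear in $w$,
polynomial in $\xi_1,\dots,\xi_{k-1}$, and not identically zero. Its entries
vanish unless $i\ge j+2$.

Let $\cX_0$ be the interior of the set of jets from which an admissible
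schedule starts. This set does not depend on $\eps$. It contains every
\emph{rest jet} $(v,0,\dots,0)$ with $v$ interior to $\cV$, because a
stabilizing linear feedback for the integrator chain keeps nearby jets close to
it, using small $w$.

Fix a unit vector $w_*$, and consider $w=sw_*$ with $s\in[-1,1]$. For a row
vector $p(\xi,\eta)$ define
\[
  \nabla_sp=p\bigl(J+\Delta(\xi,sw_*,\eta)\bigr)
  +\frac{\eps}{\ell}\,(D+s\partial_{w_*})p .
\]
Note that $\eps/\ell$ is a positive integer power of $\eta$. If $pe_1=0$ and
$w=sw_*$, then
\begin{equation}\label{rowder}
  \frac{d}{dt}(py)=\ell(\nabla_sp)y+p\varphi .
\end{equation}
A \emph{certificate} on a ball $U\subset\cX_0$ is a finite family of bounded
smooth rows $p_\alpha$ and numbers $s_\alpha\in[-1,1]$ such that, on $U$,
\begin{equation}\label{cert}
  p_\alpha e_1=0,\qquad
  \nabla_{s_\alpha}p_\alpha=\sum_\beta H_{\alpha\beta}\,p_\beta+\pi_\alpha,
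  \qquad \sum_\beta|H_{\alpha\beta}|\le h .
\end{equation}
Here the $H_{\alpha\beta}$ are scalar functions, $h$ is a constant, and the
rows $\pi_\alpha$ are called residuals. Put $W=\max_\alpha|p_\alpha y|$ and
$\mu=2h\ell$.

\begin{lemma}\label{adv}
Let a causal controller achieve $(\lambda,M)$, and let $|x(0)|\le\delta$. Let
an admissible schedule be given up to time $t_0$, and let $t_1>t_0$. Suppose
that every continuation to $[t_0,t_1]$ with values of $w$ in
$\{s_\alpha w_*\}$ keeps $\xi$ in $U$ and satisfies
$|\ell\pi_\alpha y+p_\alpha\varphi|\le\omega(t)$ for all $\alpha$, where
$\omega$ is integrable. Then one of these continuations satisfies
\begin{equation}\label{advineq}
  e^{\mu t_1}W(t_1)\ \ge\ e^{\mu t_0}W(t_0)
  -\int_{t_0}^{t_1}e^{\mu t}\omega(t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that the right-hand side, which we call $\Phi_*$, is positive.
Since $U\subset\cX_0$, each continuation extends to an admissible schedule, so
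the response of the controller is defined and obeys \eqref{decay}.

Select an index $\alpha$ with $|p_\alpha y|=W$. Hold $w=s_\alpha w_*$ until
$t_1$ or until the first time at which $W=2|p_\alpha y|$. In the second case,
select a maximizing index again and repeat. By causality, changing the schedule
after a switching time does not change the trajectory before it.

Let $\Phi=e^{\mu t}|p_\alpha y|$, where $\alpha$ is the current index. Between
switches $W\le2|p_\alpha y|$, so \eqref{rowder} and \eqref{cert} give
$\dot\Phi\ge-e^{\mu t}\omega$. At a switch $\Phi$ doubles. Thus
$\Phi\ge\Phi_*$ throughout, and $\Phi\ge(i+1)\Phi_*$ after $i$ switches. By
\eqref{decay}, $\Phi$ has a bound on $[t_0,t_1]$ that does not depend on the
schedule. Hence $t_1$ is reached after finitely many switches, and
\eqref{advineq} follows.
\end{proof}

\step{Step 4: Certificates without residuals.}
Given $\xi^*\in\cX_0$, a \emph{germ} will mean the germ at $(\xi^*,0)$ of a
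smooth function of $(\xi,\eta)$. We first construct a Noetherian ring of germs.

Let $\mathcal R$ be the smallest ring of functions on $\cX_0$ that is closed
under partial differentiation and contains the rationals and the entries of
$\xi$, $w_*$, $A$ and $b$. It is countable. The boundary of the zero set of
each of its elements is closed and nowhere dense. By Baire's theorem, a dense
set of points avoids all these boundaries, and we call such points
\emph{regular}.

At a regular point $\xi^*$, each element of $\mathcal R$ either is nonzero at
$\xi^*$ or vanishes near $\xi^*$. The germs of these elements therefore form an
integral domain, whose field of fractions $\FF$ consists of smooth germs. Let
\begin{equation}\label{ring}
  \cO=\{F/G:\ F,G\in\FF[\eta],\ G|_{\eta=0}\ne0\}.
\end{equation}
This localization of $\FF[\eta]$ is Noetherian. Its elements are smooth germs,
and its units are the elements that are nonzero at $(\xi^*,0)$. It is closed
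under differentiation in $\xi$, and it contains the entries of
$\Delta(\xi,sw_*,\eta)$ for $s=0$ and $s=1$.

\begin{lemma}\label{poly}
Suppose that either $k\le n-2$ and $d=n-1$, or $k=1$ and $d\ge2$. Then there
are a rest jet $\xi^*\in\cX_0$, a unit vector $w_*$, and finitely many
polynomials $P_r(s)$ whose coefficients are rows of germs, such that:
\begin{enumerate}
\item[(i)] $P_r(s)e_1=0$ for all $r$ and $s$;
\item[(ii)] the row $e_n^\top$ and all coefficients of the polynomials
$\nabla_sP_r(s)$ are linear combinations, with germs as multipliers, of the
coefficients of the family $\{P_r\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $k\le n-2$ and $d=n-1$. By \eqref{corner} we can choose a
rest jet $\xi^*\in\cX_0$ and $w_*$ with $\Delta^0_{nk}(\xi^*,w_*)\ne0$. At
$w=sw_*$ the first $k-1$ columns of $\Delta$ vanish, and column $k$ has entries
$s\vartheta_i$, where the $\vartheta_i$ are germs and $\vartheta_n$ is
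invertible. Put
\[
  P_r(s)=(1+s\vartheta_{k+1})\,e_r^\top-s\vartheta_r\,e_{k+1}^\top,
  \qquad r=k+2,\dots,n .
\]
The coefficients of these polynomials generate $e_{k+1}^\top,\dots,e_n^\top$.
The first $k-1$ entries of $\nabla_sP_r(s)$ vanish, and entry $k$ is
\[
  (1+s\vartheta_{k+1})s\vartheta_r-s\vartheta_r(1+s\vartheta_{k+1})=0 .
\]
This proves (i) and (ii).

Now let $k=1$ and $d\ge2$, so that every jet is a rest jet. Choose $j$ and
$w_*$, and then a regular point $\xi^*$, such that
$\Delta^0_{j+d,j}(\xi^*,w_*)\ne0$. Let $Y\subset\cO^n$ be the module of rows
whose first $j$ entries vanish. Write $\nabla_s=\nabla_0+s\Theta$. Since $D=0$,
the map $\nabla_0$ is $\cO$-linear. Since $\Delta(\xi,0,\eta)$ is supported in
its last column, $(\nabla_0p)_i=p_{i+1}$ for $i\le j$.

Fix $r\in\{j+2,\dots,n\}$ and set $c_0=e_r^\top$, so that $\nabla_0c_0\in Y$.
Recursively, let $c_{l+1}$ be the unique row supported in positions
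$2,\dots,j+1$ for which
\[
  \nabla_0c_{l+1}+\Theta c_l\in Y .
\]
The polynomials $Q_l(s)=\sum_{i=0}^ls^ic_i$ then satisfy
\begin{equation}\label{trunc}
  \nabla_sQ_l(s)\equiv-s^{l+1}\nabla_0c_{l+1}\pmod{Y[s]} .
\end{equation}
Because $\cO^n$ is Noetherian, there is an $L\ge1$ such that
$c_{L+1}=\sum_{l=1}^L\alpha_lc_l$ with $\alpha_l\in\cO$. Define
\[
  P_r(s)=Q_L(s)-\sum_{l=1}^L\alpha_l\,s^{L+1-l}Q_{l-1}(s).
\]
Property (i) is clear. The degree of $P_r$ is at most $L$, and for $i\le L$ its
coefficient of $s^i$ is $c_i$ plus a combination of $c_0,\dots,c_{i-1}$. Its
coefficients therefore generate the same module as $c_0,\dots,c_L$.

Apply $\nabla_s$ to $P_r$. The remainders from \eqref{trunc} add up to
$-s^{L+1}\nabla_0(c_{L+1}-\sum_l\alpha_lc_l)=0$. Only the derivatives of the
multipliers are left:
\[
  \nabla_sP_r(s)\equiv-\frac{\eps}{\ell}\sum_{l=1}^L
  (\partial_{w_*}\alpha_l)\,s^{L+2-l}Q_{l-1}(s)\pmod{Y[s]} .
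\]
The coefficients on the right are combinations of $c_0,\dots,c_L$. To prove
(ii), it remains to show that the module generated by the coefficients of all
the $P_r$ contains $Y$. It contains the rows $c_0=e_r^\top$ for $r\ge j+2$. Now
take $r=j+d$. By the definition of $d$, row $r$ of $\Gamma$ vanishes to the
left of column $j$. Hence the first $j-1$ entries of $\Theta e_r^\top$ are
zero, and entry $j$ is a unit by the choice of $\xi^*$. For this $r$, the row
$c_1$ is thus a unit multiple of $e_{j+1}^\top$, as required.
\end{proof}

\step{Step 5: Keeping the schedule admissible.}
Take the data of Lemma~\ref{poly}. Choose a ball $U\subset\cX_0$ about $\xi^*$
and $\eta_0>0$ such that, on $U\times[0,\eta_0]$, the finitely many germs
involved are defined and bounded and all the identities hold. Let $L\ge1$ bound
the degrees of the $P_r$.

Start at $\xi^*$ and use $w=sw_*$. In the slow time $\eps t$, the displacement
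$\xi-\xi^*$ is governed by a chain of $k$ integrators with scalar input $s$.
Sample this chain at the times $t_i=i/\eps$. The sampled system is
controllable, so it has a stabilizing linear feedback, whose value at $t_i$ we
denote by $\bar s_i$. If $|s-\bar s_i|\le\theta$ on each interval
$[t_i,t_{i+1}]$, then
\[
  |\xi(t)-\xi^*|+|\bar s_i|\le C_0\theta\qquad\text{for all $t$ and $i$},
\]
where $C_0$ depends only on $k$. Fix $\theta>0$, independent of $\eps$, so
small that this implies $\xi\in U$ and $|s|\le1$.

On $[t_i,t_{i+1}]$ use the pairs $(P_r(s),s)$, where $s$ runs through the
$L+1$ nodes $\bar s_i+\theta l/L$, $l=0,\dots,L$. By Lagrange interpolation,
the coefficients of $P_r$ are combinations of its values at these nodes, with
weights bounded independently of $\bar s_i$ and $\eps$. By Lemma~\ref{poly},
the pairs form a certificate with $\pi_\alpha=0$, and with $h$ independent of
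$i$ and $\eps$. Let $\overline W$ be the maximum of $|py|$ over all
coefficients $p$ of the $P_r$. For the same reason there is a constant
$\kappa\ge1$, independent of $i$ and $\eps$, with
$\kappa^{-1}\overline W\le W\le\kappa\overline W$.

Put $\mu'=2h\ell+2\eps\log\kappa$, and suppose that a causal controller
achieves $(\lambda,M)$ with $\lambda>\mu'$. Take $y(0)=\sigma e_n$ with
$\sigma>0$ small. By Lemma~\ref{poly}(ii), $\overline W(0)\ge c\sigma$. By
\eqref{decay} we may use $\omega(t)=C'\sigma^2e^{-2\lambda t}$, where $C'$ may
depend on $\eps$ and $M$ but not on $\sigma$. Apply Lemma~\ref{adv} on the
successive intervals. Since $e^{\mu't_i}=\kappa^{2i}e^{\mu t_i}$, we obtain
\[
  e^{\mu't_{i+1}}\overline W(t_{i+1})\ \ge\ e^{\mu't_i}\overline W(t_i)
  -\kappa\int_{t_i}^{t_{i+1}}e^{\mu't}\omega(t)\,dt .
\]
Summing gives
\[
  e^{\mu't_i}\overline W(t_i)\ \ge\ c\sigma-\frac{\kappa C'\sigma^2}{2\lambda-\mu'}
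  \qquad\text{for all }i .
\]
The right-hand side is positive for small $\sigma$. By \eqref{decay}, the
left-hand side tends to zero as $i\to\infty$. This contradiction shows that
$\Lambda_k(\eps)\le\mu'\le C\eps^{-\gamma_k}$. With the values of $\gamma_k$
from Step 1, the proof of Theorem~\ref{main} is complete. \qed

\begin{remark}
Part (a) is a converse to the strict feedback hypothesis. If $d\le1$, then
\eqref{normal} with $k=1$ is in strict feedback form, with the states numbered
from the input and with gains $1+O(\eps)$. Conversely, suppose that a smooth
substitution $x=T(v)z$ puts the linearization in this form for all small
$\dot v$. Setting $\dot v=0$ shows that the first $j$ columns of $T$ span
$\operatorname{span}\{b,\dots,A^{j-1}b\}$. Moreover, each
$T^{-1}\partial T/\partial v_i$ vanishes below the subdiagonal. Together these
give $d\le1$. Under a small speed bound, the rate can therefore be chosen
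freely exactly when such scheduled coordinates exist.
\end{remark}

\begin{remark}
Suppose that the pieces are linear. Then $\varphi=0$, and the upper bounds hold
even if $|u|$ is omitted from \eqref{decay}. They are a consequence of
causality. Indeed, for small $\eps$ the controllability Gramian on $[0,1]$ is
close to a frozen one and hence uniformly invertible. A controller that knew
$v$ one time unit ahead could drive the state to zero at time $1$.

The bounds also limit stabilization itself. Replacing $A$ by $A+\beta I$ lowers
every rate by $\beta$. If $k=1$, $d\ge2$ and $\beta$ is large, the shifted
plant can thus be causally and exponentially stabilized when
$\eps\le c\beta^{1-d}$, and cannot when $\eps\ge C\beta^{1-d}$.
\end{remark}

\begin{remark}
The same orders can be reached when the pieces are unknown, by a switching
search of the kind used in \cite{Martensson,FB}. Let $\ell$ be as in Step 2,
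and prescribe the rate $\lambda=\ell/2$. List the polynomial gains $K_i(\xi)$
with rational coefficients, each infinitely often, and apply $u=K_i(\xi)x$.
Pass from $i$ to $i+1$ when $e^{\lambda t}|x|$ has grown by the factor $i+1$
since the last change. Any gain close enough to that of \eqref{law} achieves
the rate $\lambda$. Hence, for small initial states, the search never passes
some fixed index $i_*$, and $e^{\lambda t}|x(t)|\le(i_*+1)!\,|x(0)|$. Ignorance
of the pieces may enlarge $M$, but it does not change the order of the best
rate.
\end{remark}

\subsection{Performance Analysis: The Exact Order under $\mathcal L_\infty$
Bounds on the Transient}\label{transient}

Theorem~\ref{main} allows an arbitrary transient, but for $k\ge2$ its upper
bound covers only generic plants. We now show that \eqref{gamma} is the right
exponent for every plant in the class once the transient is bounded by a power
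of $1/\eps$. Let $\Lambda_{k,N}(\eps)$ be the supremum of the rates $\lambda$
for which some causal controller achieves $(\lambda,\eps^{-N})$.

\begin{theorem}\label{second}
Consider the plant \eqref{plant} under the assumptions of Section 2, with any
defect. Let $k\ge1$, and let $\gamma_k$ be given by \eqref{gamma}. If
$\gamma_k=\infty$, then $\Lambda_k(\eps)=\infty$ for small $\eps$. If
$\gamma_k<\infty$, then for each fixed $N>n\gamma_k$,
\[
  \Lambda_{k,N}(\eps)\asymp\eps^{-\gamma_k},
\]
with constants that may depend on $N$.
\end{theorem}

\begin{proof}
Step 2 gives the first statement and the lower bound. For the upper bound we
use the notation of Step 3. The matrix $\Delta^0$ is polynomial in
$\xi_1,\dots,\xi_{k-1}$, and $\cX_0$ contains a neighborhood of each rest jet
over the interior of $\cV$. Hence $\Delta^0$ does not vanish identically on
$\cX_0$. Choose $w_*$ and then a regular point $\xi^*\in\cX_0$ with
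$\Delta^0(\xi^*,w_*)\ne0$. Let $\FF$ and $\cO$ be as in \eqref{ring}, and fix
an integer $m\ge a(N+1)$. We construct a certificate at $\eta=0$ and lift it to
one with residuals $O(\eta^m)$.

Write $G=\Delta^0(\cdot,w_*)$, a matrix over $\FF$. Modulo $\eta$, the operator
$\nabla_s$ is $p\mapsto p(J+sG)$. Let $j$ be the index of the first nonzero
column of $G$, and let $Y\subset\FF^n$ consist of the rows whose first $j$
entries vanish. For $s=0,1$ put
\[
  Y_s=\{p\in Y:\ p(e_{j+1}+sGe_j)=0\}.
\]
Then $Y_s(J+sG)\subset Y$. The vector $Ge_j$ is nonzero and supported in
positions $j+2,\dots,n$, so $Y_0$ and $Y_1$ are distinct hyperplanes of $Y$.
Thus $Y=Y_0+Y_1$. Also $e_n^\top\in Y$.

For an additive subgroup $\cM\subset\cO^n$ let
$Z_s(\cM)=\{p\in\cO^n:\ pe_1=0,\ \nabla_sp\in\cM\}$, and define
\[
  \cM_0=\cO^n,\qquad \cM_{i+1}=Z_0(\cM_i)+Z_1(\cM_i)+\eta^m\cO^n .
\]
This sequence decreases, because $Z_s$ preserves inclusions. If $\cM_i$ is an
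$\cO$-module, then so is $Z_s(\cM_i)$. Indeed, $Z_s(\cM_i)\subset\cM_i$, and
$\nabla_s(\alpha p)-\alpha\nabla_sp\in\cO p$ for $\alpha\in\cO$. By induction,
all these sets are modules.

We claim that the reduction of $\cM_i$ modulo $\eta$ contains $Y$ for every
$i$. This is clear for $i=0$. Assume it for $i$, fix $s\in\{0,1\}$, and
consider the additive map
\[
  \Psi:\{p\in\cO^n:pe_1=0\}\times\cM_i\to\cO^n,\qquad
  \Psi(p,\tilde p)=\nabla_sp-\tilde p .
\]
Rows $2,\dots,n$ of $J+sG$ form a triangular basis of the rows with last entry
zero, and the reduction of $\cM_i$ contains $e_n^\top$. Hence $\Psi$ is onto
modulo $\eta$. It commutes with multiplication by $\eta$, so successive
corrections show that it is onto modulo $\eta^m$.

Given $p\in Y_s$, choose $\tilde p\in\cM_i$ that reduces to $p(J+sG)\in Y$.
Then $\Psi(p,\tilde p)=\eta\psi$ for some $\psi\in\cO^n$. Solve
$\Psi(p',\tilde p')\equiv\psi$ modulo $\eta^m$. Since
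$\eta^m\cO^n\subset\cM_i$, we get $p-\eta p'\in Z_s(\cM_i)$. The reduction of
$\cM_{i+1}$ therefore contains $Y_0+Y_1=Y$, which proves the claim.

The space $\cO^n/\eta^m\cO^n$ has finite dimension over $\FF$, so
$\cM_{i+1}=\cM_i$ for some $i$. For this $i$, take finite sets of generators
$p_\alpha$ of $Z_0(\cM_i)$ and $Z_1(\cM_i)$, with $s_\alpha=0$ and $s_\alpha=1$
respectively. On a small ball $U$ about $\xi^*$ they satisfy \eqref{cert}, with
$h$ independent of $\eps$ and $|\pi_\alpha|\le C\eta^m\le C\eps^{N+1}$. By the
claim, some $p_\alpha e_n$ is a unit.

Suppose now that a causal controller achieves $(\lambda,\eps^{-N})$ with
$\lambda\ge(2h+1)\ell$. Start at $\xi^*$ with $y(0)=\sigma e_n$, where
$\sigma>0$ is small. Then $W(0)\ge c\sigma$ and $|x(0)|\le C\ell^{1-n}\sigma$,
so $|y(t)|\le C\eps^{-N}\sigma e^{-\lambda t}$. For small $\eps$ the jet cannot
leave $U$ before time $1$. We apply Lemma~\ref{adv} on $[0,1]$ with
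\[
  \omega(t)=C\ell\eps\sigma e^{-\lambda t}+C'\sigma^2e^{-2\lambda t},
\]
where $C'$ does not depend on $\sigma$. Since $\lambda-\mu\ge\ell\ge1$, this
gives
\[
  C\eps^{-N}e^{-\ell}\sigma\ \ge\ e^{\mu}W(1)\ \ge\
  c\sigma-C\eps\sigma-C'\sigma^2 .
\]
Divide by $\sigma$ and let $\sigma\to0$. Since $\ell=\eps^{-\gamma_k}$, the
resulting inequality fails for small $\eps$. Hence
$\Lambda_{k,N}(\eps)\le(2h+1)\eps^{-\gamma_k}$.
\end{proof}

The bound on the transient cannot be removed from Theorem~\ref{second}. Let
$\cV=[0,1]$ and consider the following interpolation of two linear pieces:
\[
  \dot x_1=u,\qquad \dot x_2=x_1,\qquad \dot x_3=x_2-vu,\qquad
  \dot x_4=x_3+vx_1 .
\]
Here $d=2$, so $\Lambda_1(\eps)\asymp\eps^{-1}$. For $k=2$ we find
$E=[e_1-ve_3,\ e_2+\dot ve_3,\ e_3+\dot ve_4,\ e_4]$ and $\zeta=0$. The only
nonzero entries of $\Gamma$ are $\Gamma_{32}=\Gamma_{43}=-\ddot v$ and
$\Gamma_{42}=\dot v\ddot v$. Thus $\gamma_2=3$, and
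$\Lambda_{2,N}(\eps)\asymp\eps^{-3}$ for $N>12$.

Nevertheless, $\Lambda_2(\eps)=\infty$ for small $\eps$. To see this, apply
\eqref{law} with the variable gain $\ell(t)=1/(|\dot v(t)|+\theta)$, where
$\theta>0$. The variation of $\ell$ adds
$(\dot\ell/\ell^2)\operatorname{diag}(0,1,2,3)$ to $\Delta$. Since
$|\dot\ell|/\ell^2\le\eps^2$ and $\ell|\dot v\ddot v|\le\eps^2$, we have
$|\Delta|\le C\eps^2$ uniformly in $\theta$. Hence
$\frac{d}{dt}\|y\|\le-\ell(t)\|y\|$ for small $\eps$.

Consider a time interval of length $T$. If $\dot v$ has no zero in it, then
$\int|\dot v|\le1$, and Jensen's inequality gives
$\int\ell\ge T/(T^{-1}+\theta)$. If $\dot v$ has a zero in it, then
$|\ddot v|\le\eps^2$ gives
\[
  \int\ell\ \ge\ \eps^{-2}\log\Bigl(1+\frac{\eps^2T}{2\theta}\Bigr).
\]
Given $\lambda$, both bounds exceed $\lambda T$ if we take $T$ large and then
$\theta$ small. For fixed $\theta$ the gain $\ell$ is bounded above and away
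from zero, so the rate $\lambda$ is achieved with some $M$. This controller
gains its speed at the moments when the schedule slows down or turns around.
By Theorem~\ref{second}, a rate of order higher than $\eps^{-3}$ requires a
constant $M$ that is not bounded by any power of $1/\eps$.

\section{Conclusions}

We have studied local regulation of smooth single-input systems with a slowly
time-varying structure and controllable frozen linearizations, and have
compared scheduled linear feedback with all deterministic causal controllers.
Under a speed bound alone, the decay rate is free exactly when the
linearization has a strict feedback form in scheduled coordinates. Otherwise
its best order is $\eps^{-1/(d-1)}$, and a gain computed from the frozen plant
attains it. For generic plants, $k\le n-2$ bounded derivatives give the order
$\eps^{-k/(n-1-k)}$, and $n-1$ are necessary and sufficient for an arbitrary
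rate. For the remaining plants, formula \eqref{gamma} gives the exact order,
whenever it is finite, under a polynomial bound on the transient.

These results identify orders of magnitude. The optimal constants, plants with
several inputs, and the order of $\Lambda_k$ for nongeneric plants with
$k\ge2$ and unrestricted transients are not determined here.

\begin{thebibliography}{99}

\bibitem{Desoer}
C.~A. Desoer, ``Slowly varying system $\dot x=A(t)x$,'' \emph{IEEE Transactions
on Automatic Control}, vol.~14, pp.~780--781, 1969.

\bibitem{KKT}
E.~W. Kamen, P.~P. Khargonekar, and A.~Tannenbaum, ``Control of slowly-varying
linear systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~34,
pp.~1283--1285, 1989.

\bibitem{SA}
J.~S. Shamma and M.~Athans, ``Guaranteed properties of gain scheduled control
for linear parameter-varying plants,'' \emph{Automatica}, vol.~27,
pp.~559--564, 1991.

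\bibitem{Wu}
F.~Wu, X.~H. Yang, A.~Packard, and G.~Becker, ``Induced $L_2$-norm control for
LPV systems with bounded parameter variation rates,'' \emph{International
Journal of Robust and Nonlinear Control}, vol.~6, pp.~983--998, 1996.

\bibitem{RS}
W.~J. Rugh and J.~S. Shamma, ``Research on gain scheduling,''
\emph{Automatica}, vol.~36, pp.~1401--1425, 2000.

\bibitem{IMK}
M.~Ikeda, H.~Maeda, and S.~Kodama, ``Stabilization of linear systems,''
\emph{SIAM Journal on Control}, vol.~10, pp.~716--729, 1972.

\bibitem{SM}
L.~M. Silverman and H.~E. Meadows, ``Controllability and observability in
time-variable linear systems,'' \emph{SIAM Journal on Control}, vol.~5,
pp.~64--73, 1967.

\bibitem{Wolovich}
W.~A. Wolovich, ``On the stabilization of controllable systems,'' \emph{IEEE
Transactions on Automatic Control}, vol.~13, pp.~569--572, 1968.

\bibitem{OP}
R.~Ord\'o\~nez and K.~M. Passino, ``Adaptive control for a class of nonlinear
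systems with a time-varying structure,'' \emph{IEEE Transactions on Automatic
Control}, vol.~46, pp.~152--155, 2001; arXiv:math/0007168.

\bibitem{KKK}
M.~Krsti\'c, I.~Kanellakopoulos, and P.~Kokotovi\'c, \emph{Nonlinear and
Adaptive Control Design}. New York: Wiley, 1995.

\bibitem{Blanchini}
F.~Blanchini, ``The gain scheduling and the robust state feedback stabilization
problems,'' \emph{IEEE Transactions on Automatic Control}, vol.~45,
pp.~2061--2070, 2000.

\bibitem{SX}
J.~S. Shamma and D.~Xiong, ``Set-valued methods for linear parameter varying
systems,'' \emph{Automatica}, vol.~35, pp.~1081--1089, 1999.

\bibitem{PAG}
F.~Picchiotti, T.~Alves Lima, and A.~Girard, ``Fixed-time and arbitrarily fast
exponential stabilization of discrete-time switched linear systems,''
arXiv:2604.26455, 2026.

\bibitem{MDH}
T.~J. Meijer, V.~S. Dolk, and W.~P. M.~H. Heemels, ``Certificates of
nonexistence for Lyapunov-based stability, stabilizability and detectability of
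LPV systems,'' arXiv:2305.15982, 2023.

\bibitem{Martensson}
B.~M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a
priori information for adaptive stabilization,'' \emph{Systems \& Control
Letters}, vol.~6, pp.~87--91, 1985.

\bibitem{FB}
M.~Fu and B.~R. Barmish, ``Adaptive stabilization of linear systems via
switching control,'' \emph{IEEE Transactions on Automatic Control}, vol.~31,
pp.~1097--1103, 1986.

\end{thebibliography}

\end{document}
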